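# The Eckstein–Silva relative error criterion without saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract** The augmented Lagrangian method with the relative error criterion of Eckstein and Silva is known to converge on convex problems that have a saddle point. We analyze the same method assuming only that the primal and dual optimal values are finite and equal; neither need be attained. For any penalties $c_k$ bounded away from zero, the residuals and objective errors tend to zero in weighted mean and along a computable sequence of best iterates. Under the customary adaptive penalty update, they tend to zero along the entire sequence. For prescribed penalties bounded away from zero and a positive error tolerance, we find the exact thresholds. The residuals tend to zero in every run on every such problem if and only if $c_1+\dots+c_k=O(c_k^2)$, and the objective errors do so if and only if $c_1+\dots+c_k=O(c_k)$. Finally, the simpler criterion whose convergence Eckstein and Silva left open fails in general, but succeeds on the same class of problems when the primal iterates are bounded and the adaptive update is used.

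**Mathematics Subject Classification** 90C25 · 90C30 · 90C46

## 1 Introduction, background, and summary

This paper removes the saddle point hypothesis from the convergence theory of a relative-error augmented Lagrangian method. The motivating problem is

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

where $h$ is affine, and $f$ and the components of $g$ are differentiable convex functions on $\mathbb R^n$. Given multipliers $p^{k-1}=(\lambda^{k-1},\mu^{k-1})$ and a penalty $c_k>0$, the method of multipliers finds an approximate minimizer $x^k$ of

$$f(x)+\langle\lambda^{k-1},h(x)\rangle+\frac{c_k}{2}\|h(x)\|^2+\frac1{2c_k}\big\|\max\{0,\mu^{k-1}+c_kg(x)\}\big\|^2 \tag{2}$$

and sets $\lambda^k=\lambda^{k-1}+c_kh(x^k)$ and $\mu^k=\max\{0,\mu^{k-1}+c_kg(x^k)\}$. Let $y^k$ be the gradient of (2) at $x^k$. Let $u^k=(p^{k-1}-p^k)/c_k$, which measures the violation of feasibility and complementarity. For a fixed $\sigma\in[0,1)$, Eckstein and Silva [6] use the acceptance test and auxiliary update

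$$\frac2{c_k}\big|\langle w^{k-1}-x^k,y^k\rangle\big|+\|y^k\|^2\le\sigma\|u^k\|^2,\qquad w^k=w^{k-1}-c_ky^k. \tag{3}$$

This rule combines the gradient-based tests of [5] with relative errors in the style of [15].

Their main result [6, Proposition 1] assumes that a saddle point exists. It concludes that $\{p^k\}$ and $\{w^k\}$ are bounded, that $u^k,y^k\to0$, that the primal and dual objective values converge to the optimal value, and that all accumulation points are solutions. Without a saddle point, it asserts only that $\{x^k\}$ or $\{p^k\}$ is unbounded.

Later work has strengthened the first part of this result. Alves and Svaiter [1] proved convergence of the whole sequence $\{p^k\}$. Zhao and Chen [16] obtained local linear rates, and Qu, Cai, Liu and Han [11] obtained sublinear rates. Eckstein and Yu [7] added relaxation, and Zhu, Liang, Yang and Toh [17] developed a proximal version. To our knowledge, all of these convergence results assume a saddle point. In its absence, [7, Proposition 3] gives the same alternative as [6]. The theory thus does not say whether the method solves even the problem $\min\{x : x^2\le0\}$.

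We assume only that the primal and dual optimal values are finite and equal. This is the weakest hypothesis under which both objective sequences could converge to a common finite optimal value. Write $C_k=c_1+\dots+c_k$, and suppose that $\inf_kc_k>0$. Our results are as follows.

- For all such penalties, the residuals and objective errors vanish in weighted mean, and along best iterates selected by a computable test.
- They vanish along the entire sequence if $C_k=O(c_k)$. The residuals do so if $C_k=O(c_k^2)$.
- They also vanish along the entire sequence if, for some $\rho>1$ and $\tau\in(0,1)$, the penalties obey the adaptive rule

$$\begin{aligned}&c_{k+1}=c_k\ \text{ or }\ c_{k+1}\ge\rho c_k &&(k\ge1),\\ &c_{k+1}=c_k\ \text{ only if }\ \|u^k\|_\infty\le\tau\|u^{k-1}\|_\infty &&(k\ge2).\end{aligned} \tag{4}$$

- For prescribed penalties and $\sigma>0$, both growth conditions are necessary for these guarantees, already among continuously differentiable problems with eight variables and two constraints.

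Rule (4) is of the kind used in Algencan [2]. It includes the rule implemented in [6, (57)], with the termination tolerance set to zero. With no assumption on the duality gap, we also show that a feasible dual problem without solutions forces $\{p^k\}$ itself to be unbounded. The lack of such a conclusion is a weakness noted in [6]. Finally, we address the question raised there of whether the term involving $w^{k-1}$ can be deleted from (3).

A separate line of research treats problems without saddle points by controlling the error in the *value* of (2). It begins with Rockafellar [13], and includes the recent work of Andrews, Carpentier and Taylor [3] and of De Marchi, Hoheisel and Mehlitz [4]. A small gradient does not bound that error, so these results do not apply to (3). Indeed, they permit constant penalties, for which we show that (3) can fail. Closer in spirit is the work of Ryu, Liu and Yin [14], who analyze Douglas–Rachford splitting under equality of the optimal values alone.

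Our basic identity comes from [6]. Comparing iterates with nearly optimal points is a classical device [8], as is the averaging of gap inequalities [9,10]. The main new arguments are the estimate for rule (4) in Lemma 3 and the construction in Sect. 5.

Section 2 recalls the duality framework, and Sect. 3 states the abstract method. Section 4 proves convergence, and Sect. 5 proves that the growth conditions are necessary. Section 6 treats the simplified criterion, and Sect. 7 concludes.

## 2 The parametric duality framework

We use the framework of [12, Sects. 29–30], in the notation of [6]. Let $F:\mathbb R^n\times\mathbb R^m\to(-\infty,+\infty]$ be closed proper convex, and let

$$Q(y,p)=\inf_{x,u}\{F(x,u)-\langle x,y\rangle-\langle u,p\rangle\},$$

so that $-Q$ is also closed proper convex. The primal problem is to minimize $F(\cdot,0)$, and the dual problem is to maximize $Q(0,\cdot)$. Each is called *feasible* if its objective is finite somewhere, and solutions are required to have finite objective value. Problem (1) corresponds to

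$$F\big(x,(u',u'')\big)=\begin{cases}f(x),&h(x)+u'=0,\ \ g(x)+u''\le0,\\+\infty,&\text{otherwise.}\end{cases} \tag{5}$$

Fenchel's inequality [12, Theorem 23.5] states that

$$F(x,u)\ge Q(y,p)+\langle x,y\rangle+\langle u,p\rangle, \tag{6}$$

with equality exactly when $(y,p)\in\partial F(x,u)$. For $z=(x,p)$, define

$$\gamma(z)=F(x,0)-Q(0,p)\in[0,+\infty].$$

The saddle points of the Lagrangian are the zeros of $\gamma$. Our hypothesis will be

$$\inf_z\gamma(z)=0, \tag{7}$$

which says that the two problems have the same finite optimal value $v^*$. It holds, for example, whenever either problem has a nonempty bounded solution set [12, Theorem 30.4].

Given a starting point $z^0$, our estimates use the function

$$\Omega(t)=\inf_z\big\{(\|z\|+\|z^0\|)^2+2t\gamma(z)\big\},\qquad t>0. \tag{8}$$

It is bounded if a saddle point exists. Under (7) it is finite, and $\Omega(t)=o(t)$ as $t\to\infty$, because $\limsup_{t\to\infty}\Omega(t)/t\le2\gamma(z)$ for every $z$.

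## 3 The abstract method and its basic estimates

Throughout, $\sigma\in[0,1)$ and $\underline c=\inf_kc_k>0$. A *run* consists of sequences that start from arbitrary $w^0,p^0$ and satisfy, for all $k\ge1$,

$$(y^k,p^k)\in\partial F(x^k,u^k),\qquad p^k=p^{k-1}-c_ku^k, \tag{9}$$

$$2c_k\big|\langle w^{k-1}-x^k,y^k\rangle\big|+c_k^2\|y^k\|^2\le\sigma c_k^2\|u^k\|^2, \tag{10}$$

$$w^k=w^{k-1}-c_ky^k. \tag{11}$$

These are the recursions (24)–(26) of [6]. For the choice (5), they reduce to the method of Sect. 1, as shown in [6, Sect. 3]. We abbreviate

$$z^k=(w^k,p^k),\qquad d^k=(y^k,u^k),\qquad F_k=F(x^k,u^k),\qquad Q_k=Q(y^k,p^k).$$

For problem (1), $F_k=f(x^k)$. We have $z^k=z^{k-1}-c_kd^k$, and (10) gives $\|y^k\|\le\|u^k\|$ and $\|d^k\|\le\sqrt2\|u^k\|$. By the equality case of (6), $F_k$ and $Q_k$ are finite, and their difference is the computable quantity

$$\Delta_k=F_k-Q_k=\langle x^k,y^k\rangle+\langle p^k,u^k\rangle.$$

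Let $\Delta_k^+=\max\{\Delta_k,0\}$. Under (7), define the objective error

$$e_k=\max\{|F_k-v^*|,\,|Q_k-v^*|\},$$

and note that $\Delta_k^+\le2e_k$.

**Lemma 1** *In any run, for all $k\ge1$ and $z=(x,p)$,*

$$\|z^k-z\|^2+(1-\sigma)c_k^2\|u^k\|^2\le\|z^{k-1}-z\|^2-2c_k\big(\Delta_k-\langle z,d^k\rangle\big), \tag{12}$$

$$F_k\ge Q(0,p)+\langle p,u^k\rangle,\qquad Q_k\le F(x,0)-\langle x,y^k\rangle, \tag{13}$$

$$\Delta_k-\langle z,d^k\rangle\ge-\gamma(z), \tag{14}$$

$$\Delta_k^+\le\sqrt2\,\|z^{k-1}\|\,\|u^k\|. \tag{15}$$

*If (7) holds, then also*

$$e_k\le\gamma(z)+\|z\|\,\|u^k\|+\Delta_k^+. \tag{16}$$

*Proof* As in [6], expand

$$\|p^k-p\|^2=\|p^{k-1}-p\|^2-2c_k\langle p^k-p,u^k\rangle-c_k^2\|u^k\|^2, \tag{17}$$

$$\|w^k-x\|^2=\|w^{k-1}-x\|^2-2c_k\langle x^k-x,y^k\rangle-2c_k\langle w^{k-1}-x^k,y^k\rangle+c_k^2\|y^k\|^2.$$

Adding these identities and using (10) gives (12). Both parts of (13) are instances of (6), and subtracting them gives (14). Next, (10) yields

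$$\Delta_k=\langle z^{k-1},d^k\rangle+\langle x^k-w^{k-1},y^k\rangle-c_k\|u^k\|^2\le\langle z^{k-1},d^k\rangle,$$

which implies (15).

Under (7), we have $Q(0,p)\ge v^*-\gamma(z)$ and $F(x,0)\le v^*+\gamma(z)$. By (13), both $v^*-F_k$ and $Q_k-v^*$ are therefore at most $\gamma(z)+\|z\|\|u^k\|$. Since $F_k-Q_k=\Delta_k$, (16) follows. □

**Lemma 2** *Assume (7). Let $j=j(k)$ be any sequence of indices along which $u^j\to0$ and $\Delta_j^+\to0$. Then, along these indices:*

- *$u^j\to0$, $y^j\to0$, $F_j\to v^*$ and $Q_j\to v^*$.*
- *Every accumulation point of $\{x^j\}$ is a primal solution, and every accumulation point of $\{p^j\}$ is a dual solution.*
- *If the primal solution set is nonempty and bounded, the distance from $x^j$ to it tends to zero. If it is empty, $\|x^j\|\to\infty$. The same holds for $p^j$ and the dual solution set.*

*Proof* By (16), $\limsup e_j\le\gamma(z)$ for every $z$, which gives the first assertion. The second follows because $F$ is lower semicontinuous and $Q$ is upper semicontinuous. It also settles the case of an empty solution set.

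Suppose that $x^*$ is a primal solution and that all primal solutions lie at distance less than $R$ from $x^*$. If $\|x^j-x^*\|\ge R$ infinitely often, take the point on the segment from $(x^*,0)$ to $(x^j,u^j)$ whose first component is at distance $R$ from $x^*$. The value of $F$ there is at most $\max\{v^*,F_j\}$. An accumulation point of these points gives a solution at distance $R$ from $x^*$, a contradiction. Hence $\{x^j\}$ is bounded, and the second assertion applies. The dual argument is the same, with $-Q$ in place of $F$. □

We call the iterates *asymptotically optimal* along $j(k)$ when the conclusions of Lemma 2 hold. Note that (13), (14), (16), (17) and Lemma 2 use only (9) and $\|y^k\|\le\|u^k\|$.

Under (7) the subproblems may have no minimizers. Nevertheless, if $\sigma>0$, an acceptable step exists unless $p^{k-1}$ already solves the dual. To see this, for $\delta>0$ let $(x_\delta,u_\delta)$ minimize

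$$F(x,u)-\langle p^{k-1},u\rangle+\tfrac{c_k}2\|u\|^2+\tfrac\delta2\|x-w^{k-1}\|^2.$$

Then (9) holds with $y_\delta=\delta(w^{k-1}-x_\delta)$ and $p_\delta=p^{k-1}-c_ku_\delta$. By dual feasibility, the sum of the first three terms is bounded below, so $\delta\|x_\delta-w^{k-1}\|^2\to0$ as $\delta\downarrow0$. The left side of (10) therefore tends to zero. If (10) fails for every $\delta$, then $u_\delta$, $y_\delta$ and $\langle x_\delta,y_\delta\rangle$ all tend to zero. In that case (6) gives $\liminf Q(y_\delta,p_\delta)\ge Q(0,p)$ for all $p$, and $p^{k-1}$ is optimal by upper semicontinuity.

## 4 Convergence proofs for the abstract method

Combining (12) and (14) gives

$$\|z^k-z\|^2+(1-\sigma)c_k^2\|u^k\|^2\le\|z^{k-1}-z\|^2+2c_k\gamma(z). \tag{18}$$

Summing this inequality produces an error proportional to $C_k$. The next lemma shows that, under rule (4), one may replace $C_k$ by a multiple of $c_k$, however long the penalty stays constant.

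**Lemma 3** *Let $\{c_k\}$ and $\{u^k\}\subset\mathbb R^m$ satisfy (4). Let $\theta>0$ and $\epsilon\ge0$, and let the vectors $\zeta^k$ satisfy*

$$\|\zeta^k-\zeta^{k-1}\|\le\sqrt2\,c_k\|u^k\|,\qquad\|\zeta^k\|^2+\theta c_k^2\|u^k\|^2\le\|\zeta^{k-1}\|^2+\epsilon c_k \tag{19}$$

*for all $k\ge1$. Then $\|\zeta^k\|^2\le K(\|\zeta^0\|^2+\epsilon c_k)$ for all $k\ge1$, where $K\ge1$ depends only on $\theta,\rho,\tau,m$.*

*Proof* Fix $k$. Split $\{1,\dots,k\}$ into maximal intervals on which the penalty is constant, and number them $N=1,2,\dots$ backwards from $k$. Let $\{a,\dots,b\}$ be interval $N$. Its penalty $c$ satisfies $c\le\rho^{1-N}c_k$. We estimate its first $N$ steps by the second inequality in (19), and its later steps, except the last, by the first.

Put $H=\|\zeta^{a-1}\|^2+N\epsilon c$. By (19),

$$\theta c^2\|u^a\|^2\le H,\qquad\|\zeta^j\|^2\le H\quad\text{for }a-1\le j\le\min\{b,a+N-1\}.$$

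For $a<j<b$ we have $c_{j+1}=c_j$. Hence (4) gives $\|u^j\|\le\sqrt m\,\tau^{j-a}\|u^a\|$ for $a\le j<b$. Therefore, with the sum possibly empty,

$$\|\zeta^{b-1}\|\le\sqrt H+\sqrt2\,c\sum_{j=a+N}^{b-1}\|u^j\|\le(1+M\tau^N)\sqrt H,\qquad M=\frac{\sqrt{2m/\theta}}{1-\tau}.$$

One more application of (19) yields

$$\|\zeta^b\|^2\le(1+M\tau^N)^2\Big(\|\zeta^{a-1}\|^2+(N+1)\rho^{1-N}\epsilon c_k\Big).$$

Chaining these inequalities over the intervals proves the claim with

$$K=\prod_{N\ge1}(1+M\tau^N)^2\cdot\sum_{N\ge1}(N+1)\rho^{1-N}<\infty.\qquad\square$$

We can now state the main result.

**Proposition 1** *Let $F$ be closed proper convex and satisfy (7). Let $\sigma\in[0,1)$ and $\inf_kc_k>0$. Every run of (9)–(11) has the following properties.*

*(a) For all $k\ge1$,*

$$\sum_{j=1}^kc_j^2\|u^j\|^2\le\frac{\Omega(C_k)}{1-\sigma},\qquad e_k\le\frac{\Omega(C_k)}{2C_k}+4\sqrt{\Omega(C_k)}\,\|u^k\|\le\frac5{\sqrt{1-\sigma}}\,\frac{\Omega(C_k)}{c_k}. \tag{20}$$

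*(b) The weighted means $C_k^{-1}\sum_{j\le k}c_j(\|u^j\|+e_j)$ tend to zero. If $j(k)$ minimizes $\|u^j\|+\Delta_j^+$ over $j\le k$, the iterates are asymptotically optimal along $j(k)$.*

*(c) If $C_k=O(c_k^2)$, then $u^k\to0$ and $y^k\to0$. If $C_k=O(c_k)$, the entire sequence is asymptotically optimal.*

*(d) If the penalties obey (4), the entire sequence is asymptotically optimal. Moreover, for a constant $K'$ depending only on $\sigma,\rho,\tau,m$,*

$$\|u^k\|\le K'\,\frac{\sqrt{\Omega(c_k)}}{c_k},\qquad e_k\le K'\,\frac{\Omega(c_k)}{c_k}. \tag{21}$$

*Proof* Let $z$ be any point with $\gamma(z)<\infty$.

(a) Put $A=(\|z\|+\|z^0\|)^2+2C_k\gamma(z)$. Summing (18) gives

$$(1-\sigma)\sum_{j\le k}c_j^2\|u^j\|^2\le A,\qquad\|z^{k-1}-z\|^2\le A.$$

Since $\|z\|\le\sqrt A$, we get $\|z^{k-1}\|\le2\sqrt A$. Then (15) and (16) give

$$e_k\le\frac A{2C_k}+(1+2\sqrt2)\sqrt A\,\|u^k\|.$$

Taking the infimum over $z$ proves the first two inequalities in (20). The third follows from the first and from $c_k\le C_k$.

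(b) By (a), $\underline c\sum_{j\le k}c_j\|u^j\|^2=o(C_k)$. By the Cauchy–Schwarz inequality, the weighted means of $\|u^j\|$ tend to zero. Summing (12) with the origin as comparison point gives

$$\sum_{j\le k}c_j\Delta_j\le\tfrac12\|z^0\|^2.$$

By (14), $\Delta_j^+\le\Delta_j+\gamma(z)+\sqrt2\|z\|\|u^j\|$. Inserting this in (16) gives

$$e_j\le\Delta_j+2\gamma(z)+3\|z\|\|u^j\|.$$

The weighted means of $e_j$ therefore have upper limit at most $2\gamma(z)$, and so they tend to zero by (7). As $\Delta_j^+\le2e_j$, it follows that $\min_{j\le k}\{\|u^j\|+\Delta_j^+\}\to0$. Lemma 2 now applies.

(c) Both claims follow from (20), Lemma 2 and $\Omega(C_k)=o(C_k)$. Here we use that $C_k=O(c_k)$ implies $C_k=O(c_k^2)$, since $\underline c>0$.

(d) Now put $A=(\|z\|+\|z^0\|)^2+2c_k\gamma(z)$. By (18), Lemma 3 applies with $\zeta^k=z^k-z$, $\theta=1-\sigma$ and $\epsilon=2\gamma(z)$. The penalties are nondecreasing, so $\|z^{k-1}-z\|^2\le KA$. Using (18), (15) and (16), we obtain

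$$(1-\sigma)c_k^2\|u^k\|^2\le(K+1)A,\qquad e_k\le\frac A{2c_k}+\big(1+\sqrt2(1+\sqrt K)\big)\sqrt A\,\|u^k\|.$$

Since $K$ does not depend on $z$, taking the infimum over $z$ gives (21).

If $c_k\to\infty$, then (21) shows that $u^k\to0$ and $e_k\to0$. Otherwise $c_k$ is eventually constant, and (4) forces $u^k\to0$ geometrically. In that case $\sum_k\|z^k-z^{k-1}\|<\infty$, so $\Delta_k^+\to0$ by (15). In both cases Lemma 2 finishes the proof. □

When a saddle point exists, $\Omega$ is bounded. Then (20) gives $u^k\to0$ and $e_k\to0$ for all penalties bounded away from zero, and (18) bounds $\{z^k\}$. This recovers the convergence assertions of [6, Proposition 1].

For the problem $\min\{x : x^2\le0\}$, which has no multiplier, $\gamma(0,p)=1/(4p)$ for $p>0$, and so $\Omega(t)=O(t^{2/3})$. Under rule (4), we conclude that $x^k\to0$ and $p^k\to\infty$, with $e_k=O(c_k^{-1/3})$.

The next result refines the remaining assertion of [6, Proposition 1] by identifying which sequence diverges. It does not assume (7). A bar denotes a weighted mean, as in $\bar x^k=C_k^{-1}\sum_{j\le k}c_jx^j$.

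**Proposition 2** *Let $F$ be closed proper convex, $\sigma\in[0,1)$ and $\inf_kc_k>0$. In every run of (9)–(11):*

- *If the primal is feasible, every accumulation point of $\{\bar x^k\}$ solves it.*
- *If the dual is feasible, every accumulation point of $\{\bar p^k\}$ solves it.*
- *Every accumulation point of $\{(\bar x^k,\bar p^k)\}$ is a saddle point.*

*In particular, if the dual is feasible but has no solution, then $\|\bar p^k\|\to\infty$ and $\{p^k\}$ is unbounded. The same holds for the primal and $\{x^k\}$.*

*Proof* Sum (12), divide by $2C_k$, and use $z^k=z^0-C_k\bar d^k$. For every $z$, this gives

$$\frac1{C_k}\sum_{j\le k}c_j\big(\Delta_j-\langle z,d^j\rangle\big)+\frac{C_k}2\|\bar d^k\|^2\le\langle z^0-z,\bar d^k\rangle. \tag{22}$$

Take $z=(x,0)$ with $F(x,0)<\infty$. By (13) and convexity, the first term of (22) is at least $F(\bar x^k,\bar u^k)-F(x,0)$.

Suppose that $\bar x^k\to x^\infty$ along a subsequence. Since $F$ has an affine minorant, (22) gives $C_k\|\bar d^k\|^2=O(1+\|\bar d^k\|)$ on that subsequence. As $C_k\to\infty$, it follows that $\bar d^k\to0$ there. Lower semicontinuity and (22) now yield $F(x^\infty,0)\le F(x,0)$, proving the first assertion.

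For the second, take $z=(0,p)$ with $Q(0,p)>-\infty$. The first term of (22) is then at least $Q(0,p)-Q(\bar y^k,\bar p^k)$, and the same argument applies to $-Q$.

For the third, take $z=0$. The first term is at least $F(\bar x^k,\bar u^k)-Q(\bar y^k,\bar p^k)$. Again $\bar d^k\to0$ along the subsequence, and in the limit $\gamma(x^\infty,p^\infty)\le0$. □

## 5 Necessity of the penalty growth conditions

Part (c) of Proposition 1 has an exact converse.

**Proposition 3** *Let $\sigma\in(0,1)$, and let $\{c_k\}$ be any sequence with $\underline c>0$ for which $C_k/c_k$ is unbounded. There is an instance of (1) with $n=8$, two inequality constraints and continuously differentiable convex data, which satisfies (7) and has dual solutions, and there is a run on it such that*

$$F_k\to+\infty\quad\text{and}\quad Q_k\to-\infty$$

*along a subsequence. If $C_k/c_k^2$ is unbounded, one can also have $\|u^k\|\to\infty$ along that subsequence. In either case, on the subsequence,*

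$$e_k\ge\nu\,\Omega(C_k)/c_k,\qquad\|u^k\|^2\ge\nu\,\Omega(C_k)/c_k^2, \tag{23}$$

*where $\nu>0$ depends only on $\sigma$ and $\underline c$.*

The construction exploits cancellation in the inner product in (10). Over many steps with small residuals, a slowly decreasing term of the objective offsets the cost of moving one coordinate of $w^k$ far from zero. That coordinate then allows one very poor point to pass the test.

*Proof* For $a=(a',a'')\in\mathbb R^2$, let $G(a)=(\|a\|-a'')^2$. This function is convex, continuously differentiable and positively homogeneous of degree two, so

$$\langle a,\nabla G(a)\rangle=2G(a). \tag{24}$$

Moreover,

$$\inf\{\|\nabla G(a)\| : G(a)=t\}=0\qquad\text{for every }t\ge0. \tag{25}$$

For $t=0$, take $a=0$. For $t=q^2$ with $q>0$, take $a=(\sqrt{q^2+2qb},\,b)$ with $b>0$. Then $G(a)=t$ and $\|\nabla G(a)\|^2=8q^3/(b+q)$, which tends to zero as $b\to\infty$.

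The instance has variables $x=(\xi,\beta,a_0,a_1,a_2)\in\mathbb R\times\mathbb R\times(\mathbb R^2)^3$ and takes the form

$$\min\ \psi(\xi)+\tfrac12\beta^2+G(a_0)\quad\text{s.t.}\quad G(a_1)\le0,\quad G(a_2)\le0. \tag{26}$$

Here $\psi$, constructed below, is convex, continuously differentiable and decreasing, with infimum zero. The primal value is thus $0$, and $Q(0,p)=0$ for every $p\ge0$. Hence (7) holds and the dual has solutions.

*Step 1: scalar sequences.* Put $\alpha=\sqrt\sigma/2$ and $\epsilon_i=2^{-i}$. We choose indices $0=k_0<k_1<\cdots$, and call $\{k_{i-1}+1,\dots,k_i\}$ stage $i$. For each $k$ we choose $\beta_k\in\mathbb R$ and $t_{k0},t_{k1},t_{k2}\ge0$, which will be the values of $\beta$ and of $G(a_0),G(a_1),G(a_2)$. Starting from $p^0=0$ and $W_0=0$, set

$$p^k=p^{k-1}+c_k(t_{k1},t_{k2}),\qquad W_k=W_{k-1}-c_k\beta_k,$$

$$\chi_k=\beta_k^2-W_{k-1}\beta_k+2t_{k0}+2p_1^kt_{k1}+2p_2^kt_{k2}. \tag{27}$$

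Throughout stage $i$ we will ensure that

$$|\beta_k|=\alpha\|(t_{k1},t_{k2})\|>0,\qquad0<\chi_k\le\epsilon_i,\qquad W_k\ge0. \tag{28}$$

Stage $i$ also receives numbers $l_i\ge1$ and $\delta_{i-1}>0$ from its predecessor, beginning with $l_1=\delta_0=1$.

Fix an infinite set $\mathcal S$ of indices $\ell$ along which $C_\ell/c_\ell\to\infty$. If $C_k/c_k^2$ is unbounded, choose $\mathcal S$ so that $C_\ell/c_\ell^2\to\infty$, which implies the former property.

Suppose that the stages before $i$ are complete, and let $B$ be the largest of $W_{k_{i-1}}$, $p_1^{k_{i-1}}$ and $p_2^{k_{i-1}}$. For a candidate last index $\ell\in\mathcal S$ with $\ell\ge k_{i-1}+2$, put

$$T=C_{\ell-1}-C_{k_{i-1}},\qquad s=\tfrac12\sqrt{\epsilon_i/T}.$$

As $\ell\to\infty$ in $\mathcal S$, we have $T/C_\ell\to1$ and $s\to0$.

For $k_{i-1}<k<\ell$, take $(t_{k0},t_{k1},t_{k2})=(0,s,0)$ and $\beta_k=-\alpha s$. Then $W_k$ increases, and

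$$0<\chi_k\le\alpha^2s^2+\alpha s(B+\alpha sT)+2s(B+sT)\le s^2+3Bs+\tfrac34\epsilon_i.$$

Thus (28) holds at these indices when $\ell$ is large. Also,

$$W:=W_{\ell-1}\ge\alpha sT=\tfrac\alpha2\sqrt{\epsilon_iT},$$

so $\alpha W\ge8B$ when $\ell$ is large.

At index $\ell$, take

$$r=\frac{\alpha W}{4(\alpha^2+2c_\ell)},\qquad t_{\ell1}=0,\qquad t_{\ell2}=r,\qquad\beta_\ell=\alpha r,\qquad2t_{\ell0}=\epsilon_i+r\big(\tfrac34\alpha W-2p_2^{\ell-1}\big).$$

Since $p_2^{\ell-1}\le B$, we have $t_{\ell0}\ge\alpha Wr/4>0$. Substitution in (27) gives $\chi_\ell=\epsilon_i$. Since $c_\ell r\le\alpha W/8$, we also have $W_\ell\ge0$. So (28) holds at $\ell$ as well.

Now $\alpha^2+2c_\ell\le(2+1/\underline c)c_\ell$. The lower bound on $W$ therefore gives

$$t_{\ell0}\ge9\nu\,\epsilon_iT/c_\ell,\qquad r^2\ge9\nu\,\epsilon_iT/c_\ell^2 \tag{29}$$

for some $\nu>0$ depending only on $\sigma$ and $\underline c$. Fix $k_i=\ell\in\mathcal S$ large enough that the preceding requirements hold and

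$$t_{\ell0}\ge i,\qquad C_\ell\le2T,\qquad l_i^2\le\epsilon_iT. \tag{30}$$

If $C_k/c_k^2$ is unbounded, require also that $r\ge i$, as (29) permits.

To finish the stage, choose numbers $\eta_k>0$ and then $\delta_i>0$ so that, for every $k$ in the stage,

$$c_k\eta_k\le2^{-k},\qquad\frac{2\eta_k}{c_k}+\eta_k^2\le3\beta_k^2,\qquad\delta_i\le\min\Big\{\frac{\delta_{i-1}}2,\frac{\eta_k}2,\frac{\chi_k}{l_i}\Big\}. \tag{31}$$

Set $\xi_k=\chi_k/\delta_i$ and $l_{i+1}=1+\epsilon_i/\delta_i$. Then $l_i\le\xi_k\le l_{i+1}-1$.

*Step 2: the function $\psi$.* Let $\omega$ be the continuous function that equals $\delta_1$ on $(-\infty,l_1]$, equals $\delta_i$ on $[l_i,l_{i+1}-1]$, and is affine on each $[l_{i+1}-1,l_{i+1}]$. It is positive and nonincreasing, and

$$\int_{l_i}^{l_{i+1}}\omega\le\delta_i(l_{i+1}-1)=\epsilon_i.$$

Hence $\psi(\xi)=\int_\xi^\infty\omega$ has the required properties, and $\psi(l_i)\le2\epsilon_i$. For $k$ in stage $i$, we have $\psi'(\xi_k)=-\delta_i$ and $\xi_k\psi'(\xi_k)=-\chi_k$.

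*Step 3: the run.* By (25), there are points $a_0^k,a_1^k,a_2^k$ with $G(a_j^k)=t_{kj}$ such that each of the last three blocks of

$$y^k=\big(\psi'(\xi_k),\ \beta_k,\ \nabla G(a_0^k),\ p_1^k\nabla G(a_1^k),\ p_2^k\nabla G(a_2^k)\big)$$

has norm at most $\eta_k/2$. Let $x^k=(\xi_k,\beta_k,a_0^k,a_1^k,a_2^k)$ and $u^k=-(t_{k1},t_{k2})$. Then $p^k$ is the usual multiplier update and $y^k$ is the gradient of (2) at $x^k$, so (9) holds. Define $w^k$ by (11) with $w^0=0$. Its $\beta$-coordinate is $W_k$.

Let a hat denote deletion of the $\beta$-coordinate. Then $\|\hat y^k\|\le\eta_k$, and so $\|\hat w^k\|\le1$ by (31). By (24) and (27),

$$\langle x^k,y^k\rangle=-\chi_k+\beta_k^2+2t_{k0}+2p_1^kt_{k1}+2p_2^kt_{k2}=W_{k-1}\beta_k.$$

Consequently $\langle w^{k-1}-x^k,y^k\rangle=\langle\hat w^{k-1},\hat y^k\rangle$. Using (31) and (28),

$$\frac2{c_k}\big|\langle w^{k-1}-x^k,y^k\rangle\big|+\|y^k\|^2\le\frac{2\eta_k}{c_k}+\eta_k^2+\beta_k^2\le4\beta_k^2=\sigma\|u^k\|^2.$$

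Thus (10) holds at every iteration.

*Step 4: the subsequence.* At $k=k_i$, we have $F_k\ge t_{k0}\ge i$ and $\|u^k\|=r$. Furthermore,

$$Q_k=F_k-\Delta_k=\psi(\xi_k)+\chi_k-\tfrac12\beta_k^2-t_{k0}-p_2^kr\le3\epsilon_i-i.$$

These facts prove the divergence claims. Finally, evaluate (8) at $x=(l_i,0,0,0,0)$ and $p=0$. By (30),

$$\Omega(C_k)\le l_i^2+4\epsilon_iC_k\le9\epsilon_iT.$$

Together with (29), this gives (23). □

Thus, for $\sigma\in(0,1)$ and prescribed penalties, each condition in Proposition 1(c) is necessary and sufficient for its conclusion to hold in all runs on all problems satisfying (7). By (23), the last-iterate bounds in (20) cannot in general be improved by more than a constant factor.

For example, the penalties $c_k=k^a$ with $a\ge0$ guarantee vanishing residuals exactly when $a\ge1$, and no such choice guarantees convergence of the objective values. Rule (4) escapes these restrictions because it reacts to the run.

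## 6 Omitting the auxiliary sequence

Eckstein and Silva ask whether convergence can be proved with the simpler test

$$\|y^k\|^2\le\sigma\|u^k\|^2, \tag{32}$$

which is their formula (59). For any $\sigma\in(0,1)$, two examples show that it cannot replace (10) in general, even when a saddle point exists.

First, take $f=0$ and the single constraint $G(x)-1\le0$ on $\mathbb R^2$, which satisfies Slater's condition. Start from $p^0=0$. However $c_k$ is selected, (25) supplies a point $x^k$ with $G(x^k)=2$ and $(p^{k-1}+c_k)\|\nabla G(x^k)\|\le\sqrt\sigma$. Then (9) and (32) hold, with $u^k=-1$ for all $k$. So no penalty rule suffices by itself.

Second, let $c_k\equiv c$, and take $f=0$ and $h(x)=ax$ on $\mathbb R$, where $0<a\le2\sqrt\sigma/c$. The sequences $p^k=(-1)^k$ and $x^k=2(-1)^k/(ca)$ satisfy (9) and (32), with $|y^k|=a$ and $|u^k|=2/c$. So boundedness of the iterates does not suffice by itself.

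Boundedness and the adaptive rule together do suffice.

**Proposition 4** *Let $F$ be closed proper convex and satisfy (7), and let $\sigma\in[0,1)$. Suppose that (9), (32) and (4) hold, and that $\{x^k\}$ is bounded. Then the entire sequence is asymptotically optimal.*

*Proof* By Lemma 2, it suffices to show that $u^k\to0$ and $\Delta_k\to0$. If $c_k$ is eventually constant, then $u^k\to0$ geometrically and $\{p^k\}$ converges, so both limits are immediate.

Suppose instead that $c_k\to\infty$. Given $\epsilon>0$, choose $z=(x,p)$ with $\gamma(z)\le\epsilon$, and let $D=\sup_k\|x^k-x\|$. By (14) and (32),

$$\langle p^k-p,u^k\rangle\ge-\epsilon-D\|u^k\|.$$

Insert this in (17), and use $2c_kD\|u^k\|\le\frac12c_k^2\|u^k\|^2+2D^2$. Once $\epsilon c_k\ge2D^2$, we obtain

$$\|p^k-p\|^2+\tfrac12c_k^2\|u^k\|^2\le\|p^{k-1}-p\|^2+3\epsilon c_k.$$

Lemma 3, applied to a tail of $\zeta^k=p^k-p$, gives $\limsup_k\|p^k\|^2/c_k\le3K\epsilon$, with $K$ independent of $\epsilon$. Hence $\|p^k\|=o(\sqrt{c_k})$. Since $c_{k-1}\le c_k$, it follows from (9) that $\|u^k\|=o(1/\sqrt{c_k})$. Therefore

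$$|\Delta_k|\le(\|x^k\|+\|p^k\|)\|u^k\|\to0.\qquad\square$$

In particular, consider any feasible instance of (1) with finite bounds on all variables, enforced within the subproblems as in [6, Sect. 5]. Its solution set is nonempty and bounded, so (7) holds. With test (32) and rule (4), the primal iterates approach the solution set, and no constraint qualification is needed.

## 7 Concluding discussion

With the adaptive penalty rule, finite and equal optimal values are enough for the Eckstein–Silva method to have vanishing residuals, convergent objective values and optimal accumulation points. The same is true for arbitrary penalties bounded away from zero if one reports the best iterate instead of the last. Boundedness of $\{p^k\}$ cannot carry over in general, since it fails whenever the dual optimum is not attained.

Two questions remain. The problems in Proposition 3 have no primal solution and violate Slater's condition, so smaller classes of problems may admit slower prescribed penalty growth. Also, when the duality gap is positive, we have proved only the statements about averages in Proposition 2.
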